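# Identification of the Causal Effect of Control Plans in Nonparametric Nonrecursive Structural Equation Models without Instrumental Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

When observational data come from a feedback system with a known directed cyclic graph, we ask whether the effect of a control plan can be evaluated with neither an instrumental variable nor a functional form. For variables with smooth positive densities on bounded ranges, we show that this is possible in every stable model whose graph is locally acyclic. Even the effects inside feedback loops are identified, by an iteration that converges geometrically. For an arbitrary graph with weak feedback, identification holds if and only if no two variables directly affect each other. For unbounded variables the conclusion is reversed: an effect inside a loop is never identifiable, however stable the system is.

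## 1 INTRODUCTION

Much of statistical causal analysis rests on one property of recursive structural equation models with independent disturbances. The distribution of a variable when its parents are set by an intervention equals its observed conditional distribution given them. Every causal effect can then be computed from observational data, whatever the form of the equations (Pearl, 2000). This property is lost when the graph has a cycle. For example, if wages affect prices, prices affect expectations and expectations affect wages, then each explanatory variable depends on the disturbance of the equation in which it appears.

In linear nonrecursive models, Kuroki and Cai (2007) formulated the effect of a control plan on the mean and the variance of a response under a stable condition. Their formulas involve total effects, which they obtained from an instrumental variable. Regarding identification without instruments, Drton et al. (2011) proved that no cyclic graph has an injective covariance parametrization, and Améndola et al. (2020) proved that graphs with at most one edge between two vertices have the expected dimension. Lacerda et al. (2008) showed that stability singles out one linear non-Gaussian model when the cycles are disjoint. A recent preprint (arXiv:2612.18781) shows that stability identifies a Gaussian model on a single cycle of length at least three.

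In nonlinear models, on the other hand, Spirtes (1995) showed that the density factorizes over strongly connected components, while d-separation can fail inside them. Bongers et al. (2021) developed the general theory, and Forré and Mooij (2019) provided an identification algorithm. The algorithm never divides a component, so it gives no answer when the treatment and the response lie on a common cycle. Results for that case use exogenous instruments (Matzkin, 2008; Berry and Haile, 2018), or a special form of the equations together with genericity (Mooij et al., 2011).

This paper considers the problem of Kuroki and Cai (2007) without linearity and without instruments. The disturbances may have any dimension, and the equations need not be monotone in them. Identification is meant in the sense of Pearl (2000), so no exceptional set of models is removed. The stable condition, which they needed for the causal effect to exist, is here also the reason why it can be identified.

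We first identify the effects of all stable control plans in locally acyclic graphs and give a procedure for computing them (Theorem 1). Next, we allow unobserved confounders within groups of variables (Theorem 2), give a necessary and sufficient condition for all graphs under weak feedback (Theorem 3), and determine what remains identifiable for unbounded variables (Theorem 4). Finally, we work through an example.

## 2 PRELIMINARIES

### 2.1 NONPARAMETRIC STRUCTURAL EQUATION MODEL

Let $G$ be a directed graph on $\{1,\ldots,n\}$ without self-loops. We write $\mathrm{pa}(i)$ and $\mathrm{ch}(i)$ for the parents and the children of $i$, and put $\mathrm{fa}(i)=\{i\}\cup\mathrm{pa}(i)$. A cycle always means a directed cycle, and one of length two is called a *reciprocal pair*. A set of vertices is *acyclic* if the subgraph it induces has no cycle. A *component* is a strongly connected component.

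Except in section 3.5, each variable ranges over a bounded interval, which we take to be $[0,1]$. We write $\partial_j=\partial/\partial v_j$, and $\|\cdot\|$ for the supremum norm.

**DEFINITION (PATH DIAGRAM)**

The graph $G$ is a path diagram of $\boldsymbol V=(V_1,\ldots,V_n)$ when

$$V_i=f_i(V_{\mathrm{pa}(i)},\epsilon_i),\qquad i=1,\ldots,n, \tag{1}$$

where the $f_i$ are measurable and $\epsilon_1,\ldots,\epsilon_n$ are independent disturbances with values in arbitrary spaces. An arrow permits a dependence but does not require one. □

Define

$$K_i(v)=P\{f_i(v_{\mathrm{pa}(i)},\epsilon_i)\le v_i\},\qquad \kappa_i=\partial_iK_i .$$

We call $\kappa_i$ the *kernel* of $V_i$. It is the density of $V_i$ when its parents are set by an external intervention. We assume the following.

**(A1)** Each $f_i$ takes values in $(0,1)$ and is continuously differentiable in the parents, with $|\partial_jf_i|\le L_{ij}$ for constants $L_{ij}$. We put $L_{ij}=0$ for $j\notin\mathrm{pa}(i)$.

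**(A2)** Each $K_i$ is twice continuously differentiable, and $\kappa_i>0$, on the closed cube.

### 2.2 STABLE CONDITION

The model is said to be *stable* if $L=(L_{ij})$ is a convergent matrix, that is, $L^k\to0$. The analyst need not know $L$. Taking $w=\sum_{k\ge0}L^k\boldsymbol 1$, we obtain a positive vector and a number $\theta<1$ such that

$$Lw\le\theta w. \tag{2}$$

The right hand side of (1) is then a contraction in the norm $\max_i|v_i|/w_i$, so (1) has a unique solution. This solution is what we observe.

Every recursive model satisfying (A1) is stable, and stability is preserved when variables are fixed. For linear equations, the condition says that the matrix of absolute path coefficients is convergent, which is the condition of Chazan and Miranker (1969) for convergence under arbitrary delays. It implies the condition used by Kuroki and Cai (2007), and agrees with it for nonnegative coefficients.

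The following lemma is a form of the Kac–Rice formula (Azaïs and Wschebor, 2009). For equations that are monotone in scalar disturbances, it is the usual change of variables. That derivatives of $K_i$ describe average slopes without monotonicity is due to Hoderlein and Mammen (2007).

**LEMMA 1**

In a stable model, $\boldsymbol V$ has the positive, continuously differentiable density

$$p(v)=\det\big(\partial_jK_i(v)\big)_{i,j}. \tag{3}$$

□

**PROOF**

Let $\Gamma_\sigma$ be the distribution function of $\sigma\xi$, where $\xi$ has a smooth density of compact support. Fix the disturbances and put $g(v)=v-f(v)$. By (2), $g$ is injective and has a positive Jacobian determinant. It vanishes at the interior point $\boldsymbol V$. Hence, for continuous $\Phi$,

$$\int\Phi(v)\det\big(\partial_j\{\Gamma_\sigma(g_i(v))\}\big)dv=\int_{g((0,1)^n)}\Phi(g^{-1}(z))\prod_i\Gamma_\sigma'(z_i)\,dz .$$

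This is bounded by $\|\Phi\|$ and tends to $\Phi(\boldsymbol V)$ as $\sigma\to0$. The rows of the matrix on the left are bounded and independent, so taking expectations gives

$$E\,\Phi(\boldsymbol V)=\lim_{\sigma\to0}\int\Phi(v)\det\big(\partial_jK_i^\sigma(v)\big)dv, \tag{4}$$

where $K_i^\sigma=E\,\Gamma_\sigma(v_i-f_i)$ is the convolution of $K_i$ with $\Gamma_\sigma'$ in $v_i$. So far (A2) has not been used. Under (A2), $\partial_jK_i^\sigma\to\partial_jK_i$ boundedly on the open cube, which gives (3).

By (A1), changing $v_j$ by $h$ moves $f_i$ by at most $L_{ij}|h|$. Thus $|\partial_jK_i|\le L_{ij}\kappa_i$ for $j\ne i$, and $p=\det(I-A)\prod_i\kappa_i$ for a matrix $A(v)$ with $|A_{ij}|\le L_{ij}$. Since $A$ is convergent, $p>0$. □

## 3 CONTROL PLAN

### 3.1 PROBLEM DESCRIPTION

Let $X$ be a treatment and $Y$ a response. Following Kuroki and Cai (2007), a control plan replaces the equation of $X$ by

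$$X=h(\boldsymbol F,\boldsymbol W,\epsilon_x^*),$$

where $\boldsymbol F$ consists of descendants of $X$, $\boldsymbol W$ consists of nondescendants, and $\epsilon_x^*$ is a new independent disturbance with a known distribution. Several equations may be replaced at once. The plan is *stable* if the new system satisfies (A1) and the stable condition. We do not require (A2) of $h$, so perfect plans such as $\mathrm{set}(X=x)$ are included.

A quantity is *identifiable* in a class of models if it has the same value in any two models of the class that have the diagram $G$ and the same observed density. By (4), the distribution under any stable plan is determined by the plan and the kernels of the other variables. Our problem is therefore to recover the kernels from the single function (3).

**DEFINITION (LOCALLY ACYCLIC DIAGRAM)**

$G$ is *locally acyclic* if, for every component $S$ and every $j\in S$, both $\mathrm{fa}(j)\cap S$ and $(\{j\}\cup\mathrm{ch}(j))\cap S$ are acyclic. □

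This excludes reciprocal pairs. The only other thing it excludes is a cycle whose vertices are all parents, or all children, of one further vertex of the same component. Any number of overlapping cycles is allowed. For instance, a diagram without reciprocal pairs is locally acyclic if its shortest cycle is longer than every in-degree and out-degree, or if no arrow joins two parents of a vertex.

### 3.2 FORMULATION

Put $\pi=\prod_i\kappa_i$. In a recursive model $\pi=p$, but in a nonrecursive model $\pi$ need not even integrate to one. For a set $S$ of vertices, let $v^S$ denote $v$ with the coordinates outside $S$ replaced by $0$.

We need two lemmas. The first states that a variable at the end of its range opens every loop through it.

**LEMMA 2**

If $S$ is acyclic, then $p(v^S)=\pi(v^S)$. If $G$ has no reciprocal pair, then $(p/\pi)(v^{\mathrm{fa}(j)})$ does not depend on $v_j$. □

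**PROOF**

Since $K_i=0$ whenever $v_i=0$, we have $\partial_jK_i=0$ there for $j\ne i$. At $v^S$, the rows of $A$ outside $S$ therefore vanish, and $p/\pi=\det(I-A_{SS})$. This equals one if $S$ is acyclic.

If there is no reciprocal pair, $j$ has no child in $S=\mathrm{fa}(j)$. The determinant then equals the one for $\mathrm{pa}(j)$, whose entries do not involve $v_j$. □

The second lemma bounds the error made when a score is averaged under a wrong density.

**LEMMA 3**

Let $Z(t)$ be a random vector in a cube, with a positive density $q(z|t)$ that is continuously differentiable in $(z,t)$. Suppose that $|Z_i(t)-Z_i(t')|\le\lambda_i|t-t'|$ for all $i,t,t'$. Fix $t$, and let $\tilde q$ be a positive, continuously differentiable probability density with $|\partial_i\log\{\tilde q(z)/q(z|t)\}|\le\ell_i$ for all $i$. Then

$$\left|\int\tilde q(z)\,\partial_t\log q(z|t)\,dz\right|\le\sum_i\lambda_i\ell_i .$$

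□

**PROOF**

Put $r(z)=\tilde q(z)/q(z|t)$ and

$$a(h)=\int r(z)\,q(z|t+h)\,dz=E\,r(Z(t+h)).$$

Then $a(0)=1$, and $a'(0)$ is the integral to be bounded. For every realization,

$$|\log r(Z(t+h))-\log r(Z(t))|\le|h|\sum_i\lambda_i\ell_i .$$

Hence $|\log a(h)|\le|h|\sum_i\lambda_i\ell_i$. Divide by $|h|$ and let $h\to0$. □

With these lemmas, we obtain the main result.

**THEOREM 1**

In stable models with a locally acyclic path diagram, every kernel is identifiable. Consequently, the distribution of $\boldsymbol V$ under every stable control plan is identifiable, including the causal effects on the mean and the variance of $Y$.

When $G$ is strongly connected, the kernels are computed in two steps.

(i) Let $\mathcal S$ be the collection of sets contained in some $\mathrm{fa}(i)$. Then

$$\log\pi(v)=\sum_{S\in\mathcal S}\sum_{T\subseteq S}(-1)^{|S\setminus T|}\log p(v^T). \tag{5}$$

(ii) Starting from $\kappa_j^{(0)}=1$, define functions of $v_{\mathrm{fa}(j)}$ by

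$$\partial_j\log\kappa_j^{(t+1)}=\int(\partial_j\log\pi)\prod_{i\in\mathrm{ch}(j)}\kappa_i^{(t)}\,dv_{\mathrm{ch}(j)},\qquad\int_0^1\kappa_j^{(t+1)}dv_j=1, \tag{6}$$

where the variables outside $\mathrm{fa}(j)\cup\mathrm{ch}(j)$ are set to $0$. Then $\kappa_j^{(t)}\to\kappa_j$ uniformly. More precisely, with $w$ and $\theta$ as in (2),

$$d_t:=\sum_jw_j\big\|\partial_j\log(\kappa_j^{(t)}/\kappa_j)\big\|\le\theta^td_0 . \tag{7}$$

For a general $G$, the two steps are applied to the observed conditional density of each component given its outside parents. □

**PROOF: THE COMPONENTS**

The matrix in (3) is block triangular with respect to the components. Thus $p=\prod_Sq_S$, where $q_S=\det(\partial_jK_i)_{i,j\in S}$. By Lemma 1, $q_S$ is the density of $V_S$ when all other variables are fixed, and it depends on them only through the outside parents of $S$. Integrating out the components in reverse topological order shows that $q_S$ is the observed conditional density of $V_S$ given these parents.

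For each value of the outside parents, the equations of $S$ form a stable model satisfying (A1) and (A2). We may therefore assume that $G$ is strongly connected.

**PROOF: THE PRODUCT**

For a function $g$ on the cube, put

$$\Delta_Sg(v)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}g(v^T).$$

Möbius inversion gives $g=\sum_S\Delta_Sg$. In addition, $\Delta_Sg=0$ if $S$ contains a variable on which $g$ does not depend. Since $\log\kappa_i$ depends only on $v_{\mathrm{fa}(i)}$, we obtain $\log\pi=\sum_{S\in\mathcal S}\Delta_S\log\pi$.

Every subset $T$ of a member of $\mathcal S$ is acyclic. Lemma 2 thus allows us to replace $\pi(v^T)$ by $p(v^T)$, which proves (5).

**PROOF: THE FACTORS**

By induction, each $\kappa_j^{(t)}$ is positive and continuous, and has a continuous derivative in $v_j$. Put $\ell_j^{(t)}=\|\partial_j\log(\kappa_j^{(t)}/\kappa_j)\|$.

The set $\mathrm{ch}(j)$ is acyclic, so $\prod_{i\in\mathrm{ch}(j)}\kappa_i^{(t)}$ is a probability density in $v_{\mathrm{ch}(j)}$. We average with this density the identity

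$$\partial_j\log\pi=\partial_j\log\kappa_j+\sum_{i\in\mathrm{ch}(j)}\partial_j\log\kappa_i .$$

The first term on the right is unchanged, because $\mathrm{ch}(j)$ is disjoint from $\mathrm{fa}(j)$.

For the term of a child $i$, order $\mathrm{ch}(j)$ topologically. The children after $i$ occur neither in $\kappa_i$ nor in the factors of the density up to and including that of $i$, so they integrate out. Next integrate over $v_i$, holding the earlier children fixed. Lemma 3, applied to $f_i(v_{\mathrm{pa}(i)},\epsilon_i)$ with parameter $v_j$, gives

$$\left|\int\kappa_i^{(t)}\,\partial_j\log\kappa_i\,dv_i\right|\le L_{ij}\ell_i^{(t)} .$$

Averaging over the earlier children preserves this bound. Hence (6) yields $\ell_j^{(t+1)}\le\sum_iL_{ij}\ell_i^{(t)}$, and by (2),

$$d_{t+1}\le\sum_i(Lw)_i\,\ell_i^{(t)}\le\theta d_t .$$

This proves (7).

Both $\kappa_j^{(t)}$ and $\kappa_j$ integrate to one, so for each value of the parents they agree at some $v_j$. Therefore $\|\log(\kappa_j^{(t)}/\kappa_j)\|\le\ell_j^{(t)}\to0$. The sequence (6) is constructed from $p$ and $G$ alone, so its limit is identifiable. The statement on control plans follows from (4). □

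Three properties of this formulation are worth noting. First, the iteration does not amplify errors without bound. If $\pi$ in (6) is replaced by any positive, continuously differentiable estimate $\hat\pi$, the same proof gives

$$d_t\le\theta^td_0+\frac1{1-\theta}\sum_jw_j\|\partial_j\log(\hat\pi/\pi)\| .$$

By (5), uniformly consistent estimates of $p$ and its gradient thus yield consistent estimates of the kernels.

Second, the value $0$ is special only through Lemma 2. If the equations of the children of $V_j$ are known to be flat in $v_j$ at some value, as happens under saturation, then column $j$ of $A$ vanishes there and that value can be used instead.

Third, the recovered kernels must reproduce $p$ through (3), which provides a check of the model.

Some of the ideas in the proof have precedents. The inversion in (5) is the one used for the Hammersley–Clifford theorem (Besag, 1974). The use of extreme values resembles identification at infinity (Chamberlain, 1986), although no exogenous variable is involved here. The inequality for $\ell^{(t)}$ is in the spirit of Dobrushin (1970).

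### 3.3 UNOBSERVED CONFOUNDERS

Partition the vertices into groups, and let each equation in a group $B$ depend also on an unobserved variable $U_B$. The $U_B$ and the $\epsilon_i$ are mutually independent. We assume that (A1), (A2) and the stable condition hold for every value of $(U_B)$, with a common $L$ and a common bound on the first two derivatives of the $K_i$. Inside a group, any arrows are allowed, including reciprocal pairs.

The *group diagram* has an arrow $B\to C$, for $B\ne C$, when some vertex of $B$ is a parent of some vertex of $C$. Let $q_B$ be the density of $V_B$ when all other observed variables are set by an intervention.

**THEOREM 2**

If the group diagram is locally acyclic, then every $q_B$ is identifiable. □

**PROOF**

Applying Lemma 1 conditionally on $(U_B)$ gives $p=E\det(\partial_jK_i)$ and $q_B=E\det(\partial_jK_i)_{i,j\in B}$. These are positive and continuously differentiable. Determinants belonging to disjoint sets of groups are independent. Hence, as in Theorem 1, we may assume that the group diagram is strongly connected.

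Let $S$ be the union of an acyclic set of groups. At $v^S$, the rows outside $S$ have only diagonal entries, so the determinant is the product of the determinants of the groups. Thus $p(v^S)=\prod_Bq_B(v^S)$. The proof of (5), with groups in place of vertices, shows that $p$ determines $\prod_Bq_B$.

Write $L=L_0+L_1$, where $L_0$ contains the entries within groups, and put $\bar L=(I-L_0)^{-1}L_1$. Fix the variables outside a group $C$, and change one of them, $v_j$, by $h$. The change $u$ in the solution for $V_C$ satisfies $|u|\le L_{CC}|u|+L_{Cj}|h|$ entrywise, so $|u_i|\le\bar L_{ij}|h|$. In addition, (2) gives $L_1w\le\theta(I-L_0)w$, and hence $\bar Lw\le\theta w$.

Let $q'_B$ belong to a second model with the same $p$. For $j\in B$, put $\ell_j=\|\partial_j\log(q_B'/q_B)\|$. Equality of the two products gives

$$\partial_j\log(q_B'/q_B)=\sum_{C\in\mathrm{ch}(B)}(\partial_j\log q_C-\partial_j\log q_C').$$

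Average this with the density $\prod_{C\in\mathrm{ch}(B)}q_C'$, in the order used for Theorem 1. The left hand side is unchanged, each $\partial_j\log q_C'$ averages to zero, and Lemma 3 bounds the remaining terms. We obtain $\ell_j\le\sum_i\bar L_{ij}\ell_i$, so $\sum_jw_j\ell_j\le\theta\sum_jw_j\ell_j$. Thus every $\ell_j$ is zero, and $q_B'=q_B$ by normalization. □

In particular, the effect of a plan is identifiable if $X$ forms a group by itself and no cycle between groups remains after the plan. The $q_B$ play the role of the factors of Tian and Pearl (2002), but a group may now be only a part of a feedback loop.

### 3.4 ARBITRARY PATH DIAGRAMS

We return to independent disturbances. The *strength* of an arrow $j\to i$ is the largest change in $\log\kappa_i$ that can be produced by changing $v_j$ alone. A model has *$\delta$-weak feedback* if every cycle contains an arrow of strength at most $\delta$. Equivalently, the vertices can be ordered so that every arrow from a later to an earlier vertex has strength at most $\delta$. The other arrows may be arbitrarily strong, and it is not known which arrows are weak.

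For a function $g$, put

$$\Pi_jg(v)=g(v^{\mathrm{fa}(j)})-g(v^{\mathrm{pa}(j)}).$$

**LEMMA 4**

There are $\eta>0$ and $C<\infty$, depending only on $n$, with the following property. Suppose that $G$ has no reciprocal pair, and let $R$ be a set of vertices. For $i\in R$, let $\mu_i$ and $\mu_i'$ be positive continuous conditional densities of $v_i$ given $v_{\mathrm{pa}(i)}$. Suppose that, in one common ordering, all backward arrows have strength at most $\eta$ in both. Then $\chi_i=\log(\mu_i'/\mu_i)$ satisfies

$$\max_{i\in R}\|\chi_i\|\le C\max_{j\in R}\Big\|\Pi_j\sum_{i\in R}\chi_i\Big\| .$$

□

**PROOF**

Number the vertices in the given order. Let $m_i$ be the conditional density proportional to $\int_0^1\mu_i^{1-s}(\mu_i')^s\,ds$. Then $\chi_im_i$ is proportional to $\mu_i'-\mu_i$, so $\int\chi_im_i\,dv_i=0$. Let $\nu_i$ be $m_i$ with the parents later than $i$ set to $0$. Since $|\log(m_i/\nu_i)|\le2n\eta$,

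$$\int|m_i-\nu_i|\,dv_i\le e^{2n\eta}-1 .$$

Put $\phi_i=\Pi_i\chi_i=\chi_i-\chi_i|_{v_i=0}$. Then $\chi_i|_{v_i=0}=-\int\phi_im_i\,dv_i$, and so $\|\chi_i\|\le2\|\phi_i\|$. For $i\ne j$, we have $\Pi_j\chi_i=0$ unless $i\in\mathrm{ch}(j)$. In that case $i\notin\mathrm{fa}(j)$, so $\Pi_j$ evaluates $\chi_i$ at $v_i=0$. Hence, for $j\in R$,

$$\Pi_j\sum_{i\in R}\chi_i=\phi_j-(M\phi)_j,\qquad(M\phi)_j:=\sum_{i\in\mathrm{ch}(j)\cap R}\Pi_j\int\phi_im_i\,dv_i .$$

Here $M$ acts on tuples $(\phi_j)_{j\in R}$ of continuous functions of $v_{\mathrm{fa}(j)}$ that vanish at $v_j=0$, with the norm $\max_j\|\phi_j\|$. Let $N$ be the same operator with $\nu_i$ in place of $m_i$. Then $\|N\|\le2n$ and $\|M-N\|\le2n(e^{2n\eta}-1)$.

We show that $N$ is nilpotent. Give a set $S$ the weight $\sum_{j\in S}2^{j-1}$, which is less than $2^n$. Suppose that every $\phi_i$ is a finite sum of terms, each depending on a set of weight at most $k$. After subtracting from each term its value at $v_i=0$, we may assume that each of these sets contains $i$. Integration against $\nu_i$ removes $i$ and adds only earlier vertices, so it lowers the weight, and $\Pi_j$ adds no variable. Thus $N\phi$ has the same property with $k-1$. For $k=0$ the tuple vanishes, so $N^{2^n}=0$.

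It follows that $\|(I-N)^{-1}\|\le C_0:=\sum_{k<2^n}(2n)^k$. Choose $\eta$ so that $2n(e^{2n\eta}-1)C_0\le1/2$. Then $\|(I-M)^{-1}\|\le2C_0$, and the lemma holds with $C=4C_0$. □

**THEOREM 3**

There is a $\delta>0$, depending only on $n$, for which the following holds. In stable models with $\delta$-weak feedback, the effects of all stable control plans are identifiable if and only if $G$ has no reciprocal pair. □

**PROOF: SUFFICIENCY**

Let $\kappa_i$ and $\kappa_i'$ be the kernels of two such models with the same $p$, and put $\psi_i=\log(\kappa_i'/\kappa_i)$. By the second part of Lemma 2,

$$\Pi_j\sum_i\psi_i=0\qquad\text{for every }j. \tag{8}$$

The two models may have their weak arrows in different places. Number the vertices in the order belonging to the first model, and take $\delta\le\eta$. We prove two claims by downward induction on $s$: the arrows from $s$ to earlier vertices have strength $O(\delta)$ in the second model, and $\|\psi_s\|=O(\delta)$. The implied constants depend only on $n$.

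Let $R=\{i\in\mathrm{ch}(s):i<s\}$. Fix $a,b\in[0,1]$, and write $Dg=g|_{v_s=a}-g|_{v_s=b}$. For $j\in R$, the operator $D$ commutes with $\Pi_j$ because $s\in\mathrm{pa}(j)$. Apply $D$ to (8), and consider the terms separately.

- The term $i=s$ vanishes, since $\psi_s$ does not involve $v_j$.
- The terms with $i>s$ are $O(\delta)$ by the induction hypothesis.
- The terms with $i<s$ and $i\notin R$ vanish, since they do not involve $v_s$.
- For $i\in R$, we have $D\psi_i=D\log\kappa_i'+O(\delta)$.

Therefore $\Pi_j\sum_{i\in R}D\log\kappa_i'=O(\delta)$ for all $j\in R$. Apply Lemma 4 to $\kappa_i'|_{v_s=a}$ and $\kappa_i'|_{v_s=b}$, using the order belonging to the second model. It gives $D\log\kappa_i'=O(\delta)$ for $i\in R$, which is the first claim.

Now $\Pi_s\psi_i=O(\delta)$ for every $i\ne s$, so $\Pi_s\psi_s=O(\delta)$ by (8). For each value of the parents, $\psi_s$ has a zero in $v_s$. Hence $\|\psi_s\|=O(\delta)$, which completes the induction.

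For small $\delta$, the two models thus satisfy the hypothesis of Lemma 4 in a common order. Taking $R$ to be all vertices and using (8), we obtain $\psi_i=0$ for every $i$. The effects of plans then agree by (4).

**PROOF: NECESSITY**

Let $X$ and $Y$ be a reciprocal pair with joint density $1+c(2x-1)(2y-1)$, where $0<c<1$, and let the other variables be independent and uniform. This distribution is generated by drawing $X$ uniformly and then $Y$ through its conditional quantile function. It is also generated with the roles exchanged. Both models are stable and have $0$-weak feedback. However, $E(Y|\mathrm{set}(X=x))$ depends on $x$ only in the first. □

### 3.5 UNBOUNDED VARIABLES

Now let the variables range over the real line. We assume smooth $K_i$ with positive kernels, finite means, the derivative bounds in (A1), and the stable condition. Lemma 1 remains valid, by the same proof with $\Phi$ of compact support. Let $Y\ne X$, and let $\mathcal D$ consist of $Y$ and the vertices that have a directed path to $Y$ not containing $X$.

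**THEOREM 4**

For unbounded variables, the function $E(Y|\mathrm{set}(X=\cdot))$ is identifiable if and only if no arrow from $X$ into $\mathcal D$ lies on a cycle. The same holds when all $L_{ij}$ are required to be smaller than any given positive number. □

**PROOF: SUFFICIENCY**

This direction is known (Forré and Mooij, 2019). Every arrow entering $\mathcal D$ from outside starts at $X$. If none of them lies on a cycle, then $\mathcal D$ is a union of components. The density of $V_{\mathcal D}$ after the intervention is the product of their densities $q_S$, which are observed conditional densities by the first part of the proof of Theorem 1.

**PROOF: NECESSITY**

Let $x$ denote the vertex of $X$, and let $x\to c$ lie on a cycle, with $c\in\mathcal D$. Give every arrow a small path coefficient $\alpha>0$, let $\Lambda$ be the resulting matrix, and put $r=(I-\Lambda)v$. For $l\in\{x,c\}$, the number

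$$\omega_l=\partial v_x/\partial r_l=\big((I-\Lambda)^{-1}\big)_{xl}$$

is positive. Let $g_l$ be the equal mixture of the normal densities with variance one and means $\pm\pi/(2\omega_l)$, where $\pi$ now denotes the usual constant. Its characteristic function vanishes at $\omega_l$. For the other vertices, let $g_k$ be standard normal. Write $H_k$ for the distribution function of $g_k$, and define

$$\zeta_l(t)=\int_{-\infty}^tg_l(s)\,e^{\mathrm i\omega_l(s-t)}ds .$$

Then $\zeta_l'+\mathrm i\omega_l\zeta_l=g_l$. Since the integral over the whole line is zero, $|\zeta_l|\le\min(H_l,1-H_l)$. Thus both $|\zeta_l|$ and $|\zeta_l'|$ are bounded by a constant multiple of $g_l$.

For each $l\in\{x,c\}$, define a model $\mathcal M_l$ by

$$K_l=H_l(r_l)+\tau\,\mathrm{Re}\{e^{\mathrm iv_x}\zeta_l(r_l)\},\qquad K_k=H_k(r_k)\quad(k\ne l).$$

Here $f_k$ is the inverse of $K_k$ in $v_k$, evaluated at a uniform disturbance. Both models have the diagram $G$, because $x\in\mathrm{fa}(l)$. Uniformly in $v$, we have $\partial_lK_l=g_l(r_l)\{1+O(\tau)\}$, and $\partial_jK_l=g_l(r_l)\{-\alpha+O(\tau)\}$ for $j\in\mathrm{pa}(l)$. For small $\tau>0$, the kernels are therefore positive, and we can take $L_{ij}=2\alpha$ on every arrow.

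We compute (3) in the coordinates $r$, in which every row except row $l$ is diagonal. The density of $r$ is

$$\Big[g_l+\tau\,\mathrm{Re}\{e^{\mathrm iv_x}(\zeta_l'+\mathrm i\omega_l\zeta_l)\}\Big]\prod_{k\ne l}g_k=(1+\tau\cos v_x)\prod_kg_k(r_k).$$

This is the same for $l=x$ and $l=c$, so the two models have the same observed distribution.

Now set $X$ to $v_x$. In $\mathcal M_x$, all the remaining $r_k$ have mean zero. In $\mathcal M_c$, the same is true except for $r_c$. Since $\int\zeta_c=1/(\mathrm i\omega_c)$, its mean is $-\tau\sin(v_x)/\omega_c$. In both models, $Y$ is the same linear function of $v_x$ and the remaining $r_k$, and the coefficient of $r_c$ is positive because $c\in\mathcal D$. Hence the two means of $Y$ differ whenever $\sin v_x\ne0$. □

## 4 EXAMPLE

We illustrate the results with a hypothetical variant of the study analyzed by Kuroki and Cai (2007). The variables, rescaled to $[-1,1]$, are the following:

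$X$: contact between a student and the faculty,

$M$: academic achievement,

$Y$: educational aspiration.

The path diagram is the cycle $X\to M\to Y\to X$. There is no instrumental variable, and the whole diagram is one component. Suppose that the kernels of $M$, $Y$ and $X$, whose form is unknown to the analyst, are $(1+amx)/2$, $(1+bym)/2$ and $(1+cxy)/2$, with $a=b=0.9$ and $c=-0.9$. The corresponding quantile functions have slopes of at most $0.9$ in absolute value in the parent, so they define a stable model. By Lemma 1, the observed density is

$$p=\frac18\left\{(1+amx)(1+bym)(1+cxy)-\frac{abc}8(1-x^2)(1-m^2)(1-y^2)\right\}.$$

It gives $\mathrm{var}(Y)=0.323$ and

$$E(Y|X=x)=\frac{-0.21x}{1-0.0405(3x^2-1)} .$$

The regression thus suggests that contact lowers aspiration.

With $o=-1$ as the end of the range, equation (5) becomes

$$\pi=\frac{p(x,m,o)\,p(x,o,y)\,p(o,m,y)\,p(o,o,o)}{p(x,o,o)\,p(o,m,o)\,p(o,o,y)}=\frac18(1+amx)(1+bym)(1+cxy).$$

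By Theorem 1, iteration (6) separates this product into the three kernels. We then obtain $E(Y|\mathrm{set}(X=x))=abx/9=0.09x$, so contact in fact raises aspiration. The unconditional plan $\mathrm{set}(X=0)$ gives the variance $0.333$.

Next, consider the nonrecursive plan $\mathrm{set}(X=kY)$ with $|k|<1$. Since the loop is a contraction, $Y\le y$ holds exactly when the response to the fixed treatment $ky$ is at most $y$. Hence

$$P(Y\le y|\mathrm{set}(X=kY))=\frac{1+y}2-\frac{abk}{12}\,y(1-y^2),$$

and the variance is $1/3+2abk/45$. The choice $k=-0.9$ reduces the variance to $0.301$. The choice $k=0.9$, which the sign of the regression would suggest, raises it to $0.366$.

## 5 DISCUSSION

This paper showed that, for bounded variables, a feedback loop can be separated into its kernels from observational data alone. The ends of the ranges reveal the product of the kernels, and stability makes the factorization of that product unique. The effects of control plans can then be evaluated without linearity or instruments. Theorems 3 and 4 show that reciprocal pairs cannot be admitted in general, and that the conclusion does not extend to unbounded variables.

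Two limitations remain. For diagrams that have no reciprocal pair but are not locally acyclic, we proved identification of the individual kernels only under weak feedback, with a very small $\delta$. We do not know whether stability alone suffices there. In addition, equation (5) uses the density on the boundary of the cube, so large samples will be needed unless saturation provides a region that can take its place. Efficient estimation requires further study.
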